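# Exact boundary controllability of the planar FitzHugh–Nagumo equation for small analytic data

Claude

*Autonomous unpublished manuscript*

**Abstract.** The linearized FitzHugh–Nagumo system cannot be stabilized faster than $e^{-\delta t}$, where $\delta$ is the relaxation rate of its ODE component. We prove that in two space dimensions the nonlinearity removes this barrier for analytic data. With a Dirichlet control on the whole boundary, any two sufficiently small states that extend holomorphically to a large enough polydisc can be joined exactly, in a large finite time, by a trajectory that stays close to rest. In particular, both components can be brought to zero. The proof is a return method built on a singularity that rotates outside the domain. We also show that some analyticity is necessary, and that the barrier persists, even for entire data, for the linearized system and for the nonlinear system on an interval with one grounded end.

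## 1. Introduction

### 1.1. Motivation

Models of excitable tissue couple a diffusion equation for the voltage with an ODE for the recovery variable. An electrode acts only on the voltage, and the ODE limits what it can achieve. For the linearized FitzHugh–Nagumo system on an interval, backstepping attains the relaxation rate $\delta$ of the ODE, and no feedback does better [CDM24]. Hernández-Santamaría, Majumdar and de Teresa [HMT24] obtain every smaller rate by event-triggered control. For feedback stabilization in higher dimensions, see [BK14, BK17].

The same obstruction is well known in controllability. Heat equations with memory cannot in general be driven to rest, even from the whole boundary [IP09, GI13], and neither can the linearized FitzHugh–Nagumo system from a fixed subdomain [BK14]. The established remedy is an interior control whose support sweeps the entire domain [CRZ14, CZZ17]. Kunisch and Souza [KS18] applied it to the nonlinear system in one dimension.

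These negative results concern linear equations, so one may ask whether $\delta$ limits the model or only its linearization. For rough data it limits the model, because the ODE does not smooth. For the linearization, however, the barrier is present even for entire data. We show that for small analytic data in the plane, the nonlinear system has no such barrier and is exactly controllable from the boundary.

The closest positive result is that of Laurent and Rosier [LR20], who proved exact controllability between small analytic states for scalar semilinear heat equations in one dimension. From them, and from [GL95, MRR16], we take the use of a Cauchy problem in the space variable and of Borel's theorem in Gevrey classes. Here the ODE adds infinitely many integral constraints, which the linearized system cannot meet. We meet them by Coron's return method [Cor07], applied earlier to parabolic systems in [CGR10]. We also use Calderón's observation [Cal80] that products of harmonic functions span a dense set.

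### 1.2. Setting of the problem

Let $\Omega\subset\mathbb R^2$ be a smooth bounded domain with $\overline\Omega\subset\{|x|<R\}$. Let $a\in(0,1)$ and $\rho,\gamma,\delta>0$. We write $-v(v-1)(v-a)=-av+N(v)$, where
$$N(v)=bv^2-v^3,\qquad b=1+a,$$
and consider
$$
\begin{cases}
\partial_tv=\Delta v-av-\rho w+N(v)&\text{in }(0,T)\times\Omega,\\
\partial_tw=\gamma v-\delta w&\text{in }(0,T)\times\Omega,\\
v=q&\text{on }(0,T)\times\partial\Omega,\\
(v,w)(0)=(v_0,w_0)&\text{in }\Omega.
\end{cases}\tag{1.1}
$$

**Definition 1.1.** The space $\mathcal A_\varrho$ consists of the bounded holomorphic functions on $\{x\in\mathbb C^2:|x_1|,|x_2|<\varrho\}$ that are real at real points. It carries the supremum norm.

Our main result, Theorem 4.8, provides an absolute constant $C_0$ and a time $T$ such that any two sufficiently small states in $\mathcal A_{C_0R}\times\mathcal A_{C_0R}$ are joined in time $T$ by a smooth solution of (1.1). This solution can be kept in any prescribed $L^\infty$ neighborhood of rest, with $T$ and the size of the data depending on that neighborhood. The control is open loop, and $T$ is large and not explicit.

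### 1.3. Outline of the paper

Section 2 rewrites (1.1) as an equation for power series and explains the mechanism. Section 3 gives the functional setting. Section 4 constructs the return trajectory and proves the main result. Section 5 contains three obstructions that delimit it.

## 2. Brief description of the construction

Put $z=(x_1+ix_2)/R$ and $\zeta=(x_1-ix_2)/R$, so that $\Delta=4R^{-2}\partial_z\partial_\zeta$. We work with series $u=\sum_{j,m\ge0}u_{jm}z^j\zeta^m$, whose coefficients may depend on $t\in\mathbb R$. The conjugate series $\bar u$ has coefficients $\overline{u_{mj}}$, and $u$ is *real* if $\bar u=u$.

The monomial $z^j\zeta^m$ has *degree* $j+m$ and *level* $\min(j,m)$. A series is harmonic exactly when all its terms have level $0$. Let $H$ be the projection onto level $0$, and set
$$
S(z^j\zeta^m)=\frac{R^2\,z^{j+1}\zeta^{m+1}}{4(j+1)(m+1)},\qquad
\mathcal Mu(t)=\gamma\int_{-\infty}^te^{-\delta(t-s)}u(s)\,ds .
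$$
Then $\Delta S=I$ and $S\Delta=I-H$. Given a harmonic series $h$ and a source $k$, consider
$$
v=h+S\big(\partial_tv+av+\rho\mathcal Mv-N(v)-k\big),\qquad w=\mathcal Mv. \tag{2.1}
$$
On any time interval where $k=0$, a convergent solution of (2.1) satisfies the two equations in (1.1). The control will be its trace on $\partial\Omega$.

The level-$n$ coefficients of the right-hand side of (2.1) involve only coefficients of $v$ of lower level. Hence (2.1) determines $v$ uniquely, level by level, and $v|_{t\le t_0}$ depends only on $(h,k)|_{t\le t_0}$.

To bring $w$ to rest we must prescribe $\int e^{\delta t}v\,dt$, which is a function of two variables. The quadratic term makes this possible. The series
$$U_0=\sum_jc_jz^je^{i(j+1)\nu t},\qquad c_j=(1+j)^{-2},$$
has a weak singularity that travels around the circle $|x|=R$ with angular speed $\nu$. The time average of $\bar U_0\cdot z^je^{i(m+1)\nu t}$ is $c_mz^j\zeta^m$. Thus harmonic perturbations of $U_0+\bar U_0$ generate every monomial.

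The difficulty is that the singularity also interacts with itself and leaves behind a positive multiple of
$$D=\sum_jc_j^2z^j\zeta^j .$$
We cancel this with a second passage of the singularity, carried on a wave of height $2b/3$, where $N''$ has the opposite sign. What remains is essentially of finite degree and is removed by the linear response of the system.

## 3. Well-posedness result

Write $\langle s\rangle=1+|s|$ and $(s)_n=s(s+1)\cdots(s+n-1)$. Take $0<\nu\le\lambda\le\lambda_0:=1/(8R^2)$ and $d\in\{2,3\}$, and define
$$W_{jm}(\xi)=\sum_{n\ge0}\frac{|\xi/\lambda|^n}{(j+1)_n(m+1)_n}.$$
Since $(j+1)_n=n!\binom{j+n}{n}$, Vandermonde's identity gives
$$\binom ni(j+1)_i\,(j'+1)_{n-i}\le(j+j'+1)_n. \tag{3.1}$$
Comparing the series term by term, we obtain
$$
\begin{gathered}
W_{j+j',m+m'}(\xi+\xi')\le W_{jm}(\xi)W_{j'm'}(\xi'),\qquad 1\le W_{jm}\le W_{00}\le e^{2\sqrt{|\xi|/\lambda}},\\
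|\xi|\,W_{j+1,m+1}(\xi)\le\lambda(j+1)(m+1)W_{jm}(\xi).
\end{gathered}\tag{3.2}
$$
Let $\mathcal Fg(\xi)=\int e^{-i\xi t}g(t)\,dt$. For functions $g$ such that $\mathcal F(e^{\mu t}g)$ is continuous, and for series with such coefficients, set
$$
|g|_{jm,\mu}=\nu\sup_\xi\,\langle\xi/\nu-j+m\rangle^d\,W_{jm}(\xi)\,|\mathcal F(e^{\mu t}g)(\xi)|,\qquad
\|u\|_\mu=\sup_{j,m}\frac{|u_{jm}|_{jm,\mu}}{c_jc_m}.
$$
The first weight measures time frequency in the frame that rotates with the singularity.

**Lemma 3.1.** *The following hold, with an absolute constant $C$.*

1. *$|gg'|_{j+j',m+m',\mu+\mu'}\le C|g|_{jm,\mu}|g'|_{j'm',\mu'}$ and $\|uu'\|_{\mu+\mu'}\le C\|u\|_\mu\|u'\|_{\mu'}$.*
2. *$\|S(\partial_t+\mu)u\|_\mu\le4R^2\lambda\|u\|_\mu\le\frac12\|u\|_\mu$.*
3. *$\|Su\|_\mu\le 4R^2(n+1)^{-1}\|u\|_\mu$ if all terms of $u$ have degree at least $n$.*
4. *$\|\mathcal Mu\|_\mu\le\gamma(\delta-\mu)^{-1}\|u\|_\mu$ for $\mu<\delta$, and $\|u(\cdot-t_0)\|_\mu=e^{\mu t_0}\|u\|_\mu$.*

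*Proof.* For (1), use (3.2) together with $\langle\cdot\rangle^{-d}*\langle\cdot\rangle^{-d}\le C\langle\cdot\rangle^{-d}$ and $\sum_ic_ic_{j-i}\le Cc_j$. The operator $S$ preserves $j-m$, and $c_j\le4c_{j+1}$, so (2) and (3) follow from (3.2). The operators in (4) multiply $\mathcal F(e^{\mu t}u)$ by $\gamma/(\delta-\mu+i\xi)$ and by $e^{(\mu-i\xi)t_0}$. ∎

Let $\mathcal X$ be the Banach space of real series with
$$\|u\|:=\sup_{0\le\mu\le3\delta/4}\|u\|_\mu<\infty.$$
Multiplication is continuous on $\mathcal X$. Fourier inversion gives
$$|\partial_t^nu_{jm}(t)|\le C\lambda^n(j+1)_n(m+1)_n|u_{jm}|_{jm,0}.$$
Therefore each $u\in\mathcal X$ defines a real $C^\infty$ function on $\mathbb R\times\{|x|<R\}$, bounded by $C\|u\|_0$.

By a *cutoff* we mean a real compactly supported Gevrey function of order $3/2$. Its Fourier transform is $O(e^{-c|\xi|^{2/3}})$, so all its norms are finite. By Lemma 3.1(1), the norms $\|\cdot\|_\mu$ are then equivalent, locally uniformly in $\mu$, on series supported in a fixed compact time interval.

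**Lemma 3.2.** *Let $K$ be a bounded operator on a Banach space of series. Suppose that for every $n\ge0$ it maps the series with terms of level $\ge n$ to series with terms of level $\ge n+1$, and that its norm is at most $3/4$ on one of these subspaces. Then $\sum_iK^i$ converges to $(I-K)^{-1}$.*

*Proof.* For that value of $n$, we have $\|K^{n+i}\|\le\|K\|^n(3/4)^i$. ∎

By Lemma 3.1, this applies to $K=S(\partial_t+a+\rho\mathcal M+V)$ for any multiplier $V$ with $\|V\|_0<\infty$. It does so in $\mathcal X$, and in each norm $\|\cdot\|_\mu$, locally uniformly for $0\le\mu<\delta$. We write
$$L=\big(I-S(\partial_t+a+\rho\mathcal M)\big)^{-1}.$$

**Theorem 3.3.** *Let $\mathcal U$ be the set of $(h,k)\in\mathcal X\times\mathcal X$, with $h$ harmonic, for which the solution of (2.1) belongs to $\mathcal X$. Then $\mathcal U$ is open among such pairs, and $(h,k)\mapsto v$ is $C^\infty$ on $\mathcal U$.*

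*If $h,k\in\mathcal X$ have compact support in time and $\|v\|_0<\infty$, then $(h,k)\in\mathcal U$ and $\|v\|_\mu<\infty$ for all $\mu\in[0,\delta)$.*

*Proof.* The derivative of (2.1) with respect to $v$ is $I-K$ with $V=-N'(v)$. It is invertible, so the implicit function theorem gives the first assertion. For the second, take $V=v^2-bv$. Then $v=\sum_iK^i(h-Sk)$ coefficientwise, and this series converges in every $\|\cdot\|_\mu$, locally uniformly for $0\le\mu<\delta$. ∎

From now on $(\lambda,d)=(\lambda_0,2)$ unless stated otherwise. This choice gives the weakest of the norms. The speed $\nu$ is fixed in Proposition 4.5.

## 4. Exact controllability

### 4.1. The condition for returning to rest

Let $\mathcal Y$ be the Banach space of real series with constant coefficients such that
$$\|Y\|_{\mathcal Y}=\sup_{j,m}\frac{\langle j-m\rangle^2|Y_{jm}|}{c_jc_m}<\infty.$$
We use the same norm for non-real series. Let $\Pi_n$ be the projection onto the terms of degree $>n$. Put
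$$\kappa=\rho\gamma,\qquad p(\sigma)=\sigma+a-\delta+\frac\kappa\sigma,\qquad \hat u(\sigma)=\int_{\mathbb R}e^{(\delta-\sigma)t}u(t)\,dt .$$
Fix $0<r<\min(1,\delta/8)$ such that $\sigma p(\sigma)\ne0$ for $|\sigma|\le r$. From the definitions,
$$\nu\|\hat u(0)\|_{\mathcal Y}\le\|u\|_\delta,\qquad\|\hat u(\sigma)\|_{\mathcal Y}\le C_\nu\|u\|_{\delta-\operatorname{Re}\sigma}\quad(|\sigma|\le r). \tag{4.1}$$
By Lemma 3.1(1), these bounds apply to products of two elements of $\mathcal X$. They also apply to compactly supported elements.

On $\mathcal Y$ we have $\|S^i\|\le C^i/i!$ and $\|\Pi_nS\|\le C/n$. Thus
$$\mathcal R[F]=\frac1{2\pi i}\oint_{|\sigma|=r}(I-p(\sigma)S)^{-1}F(\sigma)\frac{d\sigma}\sigma$$
has norm at most $C\sup_{|\sigma|=r}\|F(\sigma)\|_{\mathcal Y}$. If $F$ is holomorphic on the disc, then also
$$\|\Pi_n(\mathcal R[F]-F(0))\|_{\mathcal Y}\le\frac Cn\sup_{|\sigma|=r}\|F(\sigma)\|_{\mathcal Y}. \tag{4.2}$$

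For $(h,k)\in\mathcal U$ with $k$ supported in a fixed compact interval, define
$$\Phi(h,k)=\mathcal R[\hat G],\qquad G=N(v)+k.$$
By Theorem 3.3 and (4.1), $\Phi$ is a $C^\infty$ map into $\mathcal Y$. For compactly supported $h$, define $\Lambda(h)=\mathcal R[p\hat h]$.

**Lemma 4.1.** *Let $(h,k)\in\mathcal U$ have compact support in $(-\infty,T]$. If $\hat h(0)=0$ and $\Phi(h,k)=\Lambda(h)$, then $v=w=0$ for $t\ge T$.*

*Proof.* For $\delta/4<\operatorname{Re}\sigma<\delta$, equation (2.1) gives $\hat v=\hat h+S(p\hat v-\hat G)$, that is,
$$\hat v=(I-pS)^{-1}(\hat h-S\hat G).$$
Each coefficient of the right-hand side is a finite sum. It is meromorphic for $-\delta/2<\operatorname{Re}\sigma<\delta$, with at most a pole at $0$. Let $Z$ be the residue of $\hat v(\sigma)/\sigma$ at $0$. Then $HZ=\hat h(0)=0$. Moreover,
$$\Delta\hat v=p\hat v-\hat G=(I-pS)^{-1}(p\hat h-\hat G),$$
so $\Delta Z=\Lambda(h)-\Phi(h,k)=0$. Hence $Z=0$.

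Suppose that the coefficients of $v$ and $w$ of level $<n$ vanish for $t\ge T$, and let $(j,m)$ have level $n$. By (2.1), $v_{jm}$ vanishes for $t\ge T$, so $\hat v_{jm}$ is entire. For $t\ge T$ we then have
$$e^{\delta t}w_{jm}(t)=\gamma\hat v_{jm}(0)=\gamma Z_{jm}=0.$$
The lemma follows by induction on $n$. ∎

The map $\Phi$ is continuous in the norm of $\mathcal X$, whereas $\Lambda$ is not. The next lemma uses this to adjust the two independently.

**Lemma 4.2.** *Let $\epsilon>0$.*

1. *There is a finite real combination $\mathcal P$ of time translations such that $\|\mathcal Ph-h\|\le\epsilon\|h\|$ and, for compactly supported $h$,*
$$\widehat{\mathcal Ph}(0)=0,\qquad\|\Lambda(\mathcal Ph)\|_{\mathcal Y}\le\epsilon\sup_{|\sigma|=r}\|\hat h(\sigma)\|_{\mathcal Y}.$$
2. *For every polynomial $Y\in\mathcal Y$ there is a compactly supported harmonic $h\in\mathcal X$ with $\|h\|\le\epsilon$, $\hat h(0)=0$ and $\|\Lambda(h)-Y\|_{\mathcal Y}\le\epsilon$.*

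*Proof.* Let $\tau u=e^{-\delta}u(\cdot-1)$. Then $\widehat{\tau u}=e^{-\sigma}\hat u$ and $\|\tau u\|\le e^{-\delta/4}\|u\|$. Consider
$$D_1=\{|s|\le e^{-\delta/8}\},\qquad D_2=\{e^{-\sigma}:|\sigma|\le r\}.$$
Cauchy's estimates give $\|P(\tau)\|\le C\sup_{D_1}|P|$ for every polynomial $P$.

The sets $D_1$ and $D_2$ are disjoint closed Jordan domains. By Runge's theorem, functions holomorphic near $D_1\cup D_2$ are uniform limits of polynomials on this set. The functions used below are real on the real axis and vanish at $s=1$, so we may take the polynomials real with $P(1)=0$.

For (1), take $\mathcal P=P(\tau)$, with $P$ close to $1$ on $D_1$ and close to $0$ on $D_2$.

For (2), write $Y=\sum_iS^iY_i$, a finite sum with $Y_i=H\Delta^iY$. The function
$$F_i(\sigma)=-\sigma p'(\sigma)p(\sigma)^{-i-2}=\frac{\sigma^{i+1}(\kappa-\sigma^2)}{(\sigma p(\sigma))^{i+2}}$$
is holomorphic for $|\sigma|\le r$ and vanishes at $0$. The integral of $p^{n-i-1}p'$ around $|\sigma|=r$ vanishes for $n\ne i$, and $p$ has winding number $-1$ on this circle. Therefore $\mathcal R[pF_iY_i]=S^iY_i$.

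Take a nonzero cutoff $\varphi\ge0$ supported in $[0,1]$. Since $r<1$, the function $\hat\varphi$ has no zero in $|\sigma|\le r$. Choose $P_i$ close to $0$ on $D_1$, with $P_i(e^{-\sigma})$ close to $F_i(\sigma)/\hat\varphi(\sigma)$ for $|\sigma|\le r$. Then $h=\sum_i(P_i(\tau)\varphi)Y_i$ has the required properties. ∎

### 4.2. The rotating singularity

In this subsection and the next, $\nu$ is small, and the constants in $O(\nu)$ depend only on $R,a,\rho,\gamma,\delta$.

Fix a cutoff $\chi$ supported in $[0,4\pi]$ with $\sum_{n\in\mathbb Z}\chi(\theta+2\pi n)^2=1/(2\pi)$. Then
$$\int\chi(\theta)^2e^{i\ell\theta}d\theta=\mathbf 1_{\ell=0}\qquad(\ell\in\mathbb Z). \tag{4.3}$$
For $E\in\mathcal Y$, let $E'$ be $E$ with its diagonal coefficients halved. Define
$$
U_E(\theta)=\sum_jc_jz^je^{i(j+1)\theta}+\sum_{m\le j}\frac{E'_{jm}}{c_m}z^je^{i(m+1)\theta},\qquad
h_E(t)=e^{-\delta t/2}\chi(\nu t)\,(U_E+\bar U_E)(\nu t).
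$$
The restriction $m\le j$ ties the time frequency to the degree. This is what prevents any loss of regularity.

**Lemma 4.3.** *The affine map $E\mapsto h_E$ is continuous from $\mathcal Y$ to $\mathcal X$. There are an isomorphism $\mathcal T$ of $\mathcal Y$ and a bounded quadratic map $Q:\mathcal Y\to\mathcal Y$, both independent of $\nu$, such that*
$$\frac\nu2\,\widehat{(Lh_E)^2}(0)=\mathcal T(D+E)+Q(E)+O(\nu)$$
*in the $C^1$ norm on $\{\|E\|_{\mathcal Y}\le1\}$. Moreover, $\mathcal T(\Pi_n\mathcal Y)=\Pi_n\mathcal Y$ for all $n$, and $\Pi_n(\mathcal TD-D)\to0$ in $\mathcal Y$.*

*Proof.* We use the norms with $(\lambda,d)=(\nu,2)$. For $m\le j$ we have $W_{j0}(\nu(m+1))\le e$. By (3.2) and the decay of $\mathcal F\chi$,
$$\nu\,W_{j0}(\xi)\,\big|\mathcal F\big(\chi(\nu t)e^{i(m+1)\nu t}\big)(\xi)\big|\le C\langle\xi/\nu-m-1\rangle^{-3}. \tag{4.4}$$
The coefficient of $z^je^{i(m+1)\theta}$ in $U_E$ has modulus at most $(1+\|E\|_{\mathcal Y})c_j\langle j-m\rangle^{-2}$. Summing over $m$ gives
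$$\|h_E\|_{\delta/2}\le C(1+\|E\|_{\mathcal Y}),$$
with $C$ independent of $\nu$. Continuity into $\mathcal X$ follows because $h_E$ is supported in $[0,4\pi/\nu]$.

The operator $\partial_t+a+\rho\mathcal M$ multiplies $\mathcal F(e^{\delta t/2}u)$ by $p(\delta/2+i\xi)$. This differs from $p_0:=p(\delta/2)$ by at most $C|\xi|$. By Lemma 3.1(2),
$$L=L_0+O(\nu),\qquad L_0=(I-p_0S)^{-1},$$
as operators for the norm $\|\cdot\|_{\delta/2}$, and $L_0$ is bounded uniformly in $\nu$. By Lemma 3.1(1) and (4.1), replacing $L$ by $L_0$ in the statement changes the constant, linear and quadratic parts in $E$ by $O(\nu)$.

The series $(L_0U_E)^2$ contains only positive frequencies in $\theta$. Hence (4.3) gives
$$\frac\nu2\,\widehat{(L_0h_E)^2}(0)=\frac1{2\pi}\int_0^{2\pi}L_0U_E\cdot L_0\bar U_E\,d\theta .$$
We have $L_0z^j=z^jB_j(z\zeta)$ and $L_0\zeta^j=\zeta^jB_j(z\zeta)$, where
$$B_j(s)=\sum_{n\ge0}\frac{(p_0R^2s/4)^n}{n!\,(j+1)_n}.$$
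So the mean above equals $\mathcal T(D+E)+Q(E)$. Here $Q$ is its quadratic part, which is bounded by the preceding estimates, and
$$\mathcal T(z^j\zeta^m)=z^j\zeta^mB_j(z\zeta)B_m(z\zeta).$$

The coefficient of $s^n$ in $B_jB_m$ has modulus at most $\frac1{n!}\big(\frac{C}{1+\min(j,m)}\big)^n$, and multiplication by $z\zeta$ has norm at most $16$ on $\mathcal Y$. Thus $\mathcal T-I$ is bounded, raises the level and the degree, and has norm $O(1/l)$ on levels $\ge l$. By Lemma 3.2, $\mathcal T$ is invertible on $\mathcal Y$ and on each $\Pi_n\mathcal Y$. The same bound shows that the coefficient of $z^j\zeta^j$ in the diagonal series $\mathcal TD-D$ is $O(c_j^2/j)$. ∎

We now produce $D$ with the opposite sign.

**Lemma 4.4.** *For all sufficiently small $\nu$ and every $\eta>0$, there are $\alpha>0$ and a compactly supported harmonic $h^-$, with $(h^-,0)\in\mathcal U$, whose solution $v^-$ satisfies $|v^-|\le\eta$ on $\mathbb R\times\Omega$ and*
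$$\limsup_{n\to\infty}\Big\|\Pi_n\Big(D+\frac\nu{2b\alpha^2}\widehat{N(v^-)}(0)\Big)\Big\|_{\mathcal Y}=O(\nu).$$

*Proof.* We use the norms with $(\lambda,d)=(\nu,3)$.

*Step 1: the carrier wave.* Fix a cutoff $\chi_0$ equal to $1$ on the support of $\chi$. For an integer $K\ge1/\nu$, put
$$g=\frac b3\chi_0(\nu t)\big(z^Ke^{iK\nu t}+\zeta^Ke^{-iK\nu t}\big).$$
On real series whose terms have degree at least $K$, consider the norm
$$[u]=\sum_{j,m}2^{(j+m)/K}|u_{jm}|_{jm,0}.$$
As in (4.4), $[g]\le C$. As in Lemma 3.1, $[uu']\le C[u][u']$, the operator $\mathcal M$ has norm at most $\gamma/\delta$, and both $S$ and $S\partial_t$ have norm at most $R^2\nu$. These constants do not depend on $K$ or $\nu$.

For small $\nu$, the contraction principle therefore gives a solution $v^g$ of (2.1) with data $(g,0)$ such that $[v^g-g]=O(\nu)$. The exponential weight implies $\|v^g\|_0<\infty$, so $(g,0)\in\mathcal U$ by Theorem 3.3. Since $\sup_\Omega|z|<1$ and $|v^g|\le C|z|^K$, we can fix $K$ so that $|v^g|\le\eta/2$ on $\mathbb R\times\Omega$.

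Let $h^-=g+\alpha h_0$, where $h_0$ is $h_E$ with $E=0$. By (4.4), $h_0$ has finite norms also for $d=3$. By Theorem 3.3, for small $\alpha>0$ we have $(h^-,0)\in\mathcal U$, $|v^-|\le\eta$ on $\mathbb R\times\Omega$, and
$$\sum_{j,m}|(v^--g)_{jm}|_{jm,0}=O(\nu). \tag{4.5}$$

*Step 2: asymptotics of the coefficients.* Write $v=v^-$, and for any series $u$ set $\tilde u_{jm}(t)=e^{-i(j-m)\nu t}u_{jm}(t)$. In this step constants may depend on $\nu$, $K$ and $\alpha$.

Since $d=3$, both $\tilde v_{jm}$ and $\partial_t\tilde v_{jm}$ are $O(c_jc_m)$, uniformly in $t$. So are the coefficients of $\mathcal Mv$ and $N(v)$. For $j,m\ge1$, equation (2.1) reads
$$\tilde v_{jm}=\frac{R^2}{4jm}\Big(i\nu(j-m)\,\tilde v_{j-1,m-1}+O(c_jc_m)\Big).$$
For $j>K$ we have $\tilde v_{j0}=c_j\psi$, where $\psi(t)=\alpha e^{-\delta t/2}\chi(\nu t)e^{i\nu t}$. It follows that
$$|\tilde v_{jm}|\le\frac{Cc_jc_m}{1+\min(j,m)},\qquad\lim_{j\to\infty}\frac{\tilde v_{jm}}{c_j}=\psi\,\frac{(i\nu R^2/4)^m}{m!}\quad\text{for each }m. \tag{4.6}$$
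These limits sum over $m$ to $\psi e^{i\nu R^2/4}$, which has modulus $|\psi|$. Since $v$ is real, the conjugate statement holds as $m\to\infty$.

Let $V(t)=\sum_{j,m}\tilde v_{jm}(t)$, the value of $v$ at the moving singular point. We claim that for each $t$,
$$\lim_{\min(j,m)\to\infty}\frac{\widetilde{N(v)}_{jm}}{c_jc_m}=|\psi|^2N''(V). \tag{4.7}$$
For $n=2,3$, the coefficient $\widetilde{(v^n)}_{jm}$ is the sum of $\prod_{l=1}^n\tilde v_{j_lm_l}$ over all decompositions $\sum j_l=j$, $\sum m_l=m$. Fix an integer $J$. The terms in which two of the $j_l$, or two of the $m_l$, exceed $J$ contribute at most $Cc_jc_m/J$.

When $j,m>3J$, each remaining term has exactly one index $j_l>J$ and exactly one index $m_{l'}>J$. The terms with $l=l'$ contribute $o(c_jc_m)$, by the bound in (4.6). For each of the $n(n-1)$ pairs $l\ne l'$, divide the contribution by $c_jc_m$, let $j,m\to\infty$, and then let $J\to\infty$. By (4.6), the limit is $|\psi|^2V^{n-2}$. This proves (4.7).

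*Step 3: integration in time.* The coefficients of $N(v)$ are bounded by $Cc_jc_m\min(1,e^{-3\delta t/2})$. By dominated convergence, along each diagonal $j-m=\ell$,
$$\frac{\nu\,\widehat{N(v)}_{jm}(0)}{2b\alpha^2c_jc_m}\longrightarrow s_\ell:=\frac1{2b}\int\chi(\theta)^2e^{i\ell\theta}N''\big(V(\theta/\nu)\big)\,d\theta .$$
By (4.5), $V(\theta/\nu)=\frac{2b}3\chi_0(\theta)+f(\theta)$, where $\mathcal Ff(\xi)=O(\nu)\langle\xi\rangle^{-3}$. On the support of $\chi$ we thus have $N''(V)=2b-6V=-2b-6f$. By (4.3),
$$s_\ell=-\mathbf 1_{\ell=0}+O(\nu)\langle\ell\rangle^{-3}.$$
Finally, $|\widehat{N(v)}_{jm}(0)|\le\nu^{-1}\|N(v)\|_\delta\,c_jc_m\langle j-m\rangle^{-3}$. Hence the convergence along the diagonals, multiplied by $\langle\ell\rangle^2$, is uniform in $\ell$. This gives the stated bound in $\mathcal Y$. ∎

### 4.3. The return trajectory

We first combine the two passages to solve all but finitely many of the equations.

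**Proposition 4.5.** *Let $\nu$ be sufficiently small and let $\eta>0$. There are an integer $n$, a harmonic $h_*\in\mathcal X$, and a bounded linear map $\Gamma$ from $\Pi_n\mathcal Y$ to the harmonic elements of $\mathcal X$, such that:*

1. *$h_*$ and all the $\Gamma E$ are supported in one compact time interval;*
2. *$(h_*,0)\in\mathcal U$, and its solution satisfies $|v|\le2\eta$ on $\mathbb R\times\Omega$;*
3. *the map $E\mapsto\Pi_n\Phi(h_*+\Gamma E,0)$ vanishes at $0$, and its derivative there is an isomorphism of $\Pi_n\mathcal Y$.*

*Proof.* Take $\alpha$, $h^-$ and $v^-$ from Lemma 4.4. For large $t_*>0$ and $\|E\|_{\mathcal Y}\le1$, put
$$\varepsilon=\alpha e^{-\delta t_*/2},\qquad h(E)=h^-(\cdot+t_*)+\varepsilon h_E .$$
Let $\vartheta$ vanish for $t\le-1$ and equal $1$ for $t\ge0$, with $\vartheta'$ a cutoff. Then $\|\vartheta\|_\mu$ is bounded for $-7\delta/8\le\mu\le-\delta/8$. By Theorem 3.3 and Lemma 3.1, the series $y=\vartheta\,v^-(\cdot+t_*)$ satisfies
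$$\|y\|\le C_\nu e^{-7\delta t_*/8}\|v^-\|_{7\delta/8}=o(\varepsilon)\qquad(t_*\to\infty).$$

For large $t_*$, the contraction principle in $\mathcal X$ solves
$$u=L\Big(h_E-\varepsilon^{-1}S\big[N(y+\varepsilon u)-N(y)\big]\Big),$$
and $u=Lh_E+o(1)$ in $C^1$ with respect to $E$. By induction on the level, $u=0$ for $t\le0$. We may therefore replace $y$ by $v^-(\cdot+t_*)$ in the bracket. Consequently $v=v^-(\cdot+t_*)+\varepsilon u$ solves (2.1) with data $(h(E),0)$, and $|v|\le2\eta$ on $\mathbb R\times\Omega$ for large $t_*$.

With $y'=y/\varepsilon$, we have
$$N(v)=N(v^-)(\cdot+t_*)+\varepsilon^2\Big(bu^2+2buy'-\varepsilon\big[(y'+u)^3-y'^3\big]\Big).$$
Every term in the last parenthesis is a product of at least two elements of $\mathcal X$. By (4.1),
$$\frac\nu{2b\varepsilon^2}\Phi(h(E),0)=\frac\nu{2b\alpha^2}\mathcal R\big[e^{\sigma t_*}\widehat{N(v^-)}\big]+\frac\nu2\mathcal R\big[\widehat{(Lh_E)^2}\big]+o(1)$$
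in $C^1$ as $t_*\to\infty$. Fix $t_*$ so that this error is at most $\nu$.

Now take $n$ large and apply (4.2), Lemma 4.3 and Lemma 4.4. The terms $-\Pi_nD$ and $\Pi_n\mathcal TD$ cancel in the limit. On the unit ball of $\Pi_n\mathcal Y$ we obtain, in $C^1$,
$$\Psi(E):=\frac\nu{2b\varepsilon^2}\Pi_n\Phi(h(E),0)=\mathcal TE+\Pi_nQ(E)+O(\nu).$$
The norms of $\mathcal T^{-1}$ and $Q$, and the constant in $O(\nu)$, depend only on $R,a,\rho,\gamma,\delta$. So if $\nu$ was chosen small enough at the outset, $E\mapsto E-\mathcal T^{-1}\Psi(E)$ maps a small ball of $\Pi_n\mathcal Y$ into itself and has derivative of norm at most $1/2$ there. Its fixed point $E_*$ is a zero of $\Psi$ with invertible derivative. Take $h_*=h(E_*)$ and $\Gamma E=\varepsilon(h_E-h_0)$. ∎

We fix such a $\nu$ and use Lemma 4.2 for the remaining equations.

**Proposition 4.6.** *Let $\eta>0$. There is a continuous affine map $Y\mapsto h[Y]$ from $\mathcal Y$ to the harmonic elements of $\mathcal X$ supported in a fixed compact interval, with $\widehat{h[Y]}(0)=0$, such that*
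$$Y\mapsto\Phi(h[Y],0)-\Lambda(h[Y])$$
*has a zero $Y_0$ at which its derivative is invertible. The solution with data $(h[Y_0],0)$ satisfies $|v|\le3\eta$ on $\mathbb R\times\Omega$.*

*Proof.* With the notation of Proposition 4.5, let
$$F(Y)=\Phi(h_*+\Gamma\Pi_nY,0)-(I-\Pi_n)Y .$$
This map vanishes at $Y_*=\Phi(h_*,0)\in\ker\Pi_n$. Its derivative there is block triangular with invertible diagonal blocks.

Given $\epsilon>0$, take $\mathcal P$ from Lemma 4.2(1). Define a linear map $\mathcal J$ on the finite-dimensional space $\ker\Pi_n$ by applying Lemma 4.2(2) to a fixed basis. Set
$$h[Y]=\mathcal P(h_*+\Gamma\Pi_nY)+\mathcal J(I-\Pi_n)Y .$$
Then $\widehat{h[Y]}(0)=0$. As $\epsilon\to0$, in the norm of affine maps,
$$h[Y]\to h_*+\Gamma\Pi_nY\quad\text{in }\mathcal X,\qquad\Lambda(h[Y])\to(I-\Pi_n)Y\quad\text{in }\mathcal Y.$$
The map $\Phi(\cdot,0)$ is $C^2$ on an $\mathcal X$-neighborhood of $h_*$, with no condition on supports. Hence $\Phi(h[Y],0)-\Lambda(h[Y])$ converges to $F$ in $C^1$ on a ball around $Y_*$. For small $\epsilon$ it has a zero near $Y_*$ with invertible derivative. The bound on $v$ follows by continuity. ∎

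By Lemma 4.1, the solution with data $(h[Y_0],0)$ starts at rest and returns exactly to rest.

### 4.4. Joining two states

It remains to encode the initial and final states as small perturbations of $(h,k)$. We use Borel's theorem in the Gevrey class of order $2$ ([Pet88]; see also [MRR16]), in the following form.

*There is an absolute constant $C_1$ such that, for every $A>0$ and every sequence with $|d_n|\le A^n(n!)^2$, there is $g\in C^\infty(\mathbb R)$ supported in $[-1,1]$ with $g^{(n)}(0)=d_n$ and $|g^{(n)}|\le C_A(C_1A)^n(n!)^2$ for all $n$. Here $C_A$ depends only on $A$.*

The case of general $A$ follows from the case $A=1$ by scaling and multiplying by a cutoff.

**Lemma 4.7.** *There is an absolute constant $C_0$ with the following property. If $v_0,w_0\in\mathcal A_{C_0R}$ have norm at most $\epsilon$, and $\epsilon$ is small, there are $v^\sharp,k^\sharp\in\mathcal X$, supported in $[-1,1]$, such that:*

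1. *$v^\sharp$ solves (2.1) with data $(Hv^\sharp,k^\sharp)$;*
2. *$w^\sharp=\mathcal Mv^\sharp$ is supported in $[-1,1]$, $\widehat{v^\sharp}(0)=0$, and $(v^\sharp,w^\sharp)(0)=(v_0,w_0)$;*
3. *$v^\sharp$, $\mathbf 1_{t<0}k^\sharp$ and $\mathbf 1_{t>0}k^\sharp$ have norm at most $C\epsilon$ in $\mathcal X$.*

*Proof.* Put $\varrho=C_0/2$, $A=4/(\varrho R)^2$ and
$$\|u\|_{(n)}=\sum_{j,m}\frac{|u_{jm}|\varrho^{j+m}}{(j+1)_n(m+1)_n}.$$
The data are holomorphic for $|z|,|\zeta|<C_0$, so $\|v_0\|_{(0)},\|w_0\|_{(0)}\le4\epsilon$. Direct computation and (3.1) give
$$\|\Delta u\|_{(n+1)}\le A\|u\|_{(n)},\qquad\|u\|_{(n+1)}\le\frac{\|u\|_{(n)}}{(n+1)^2},\qquad\binom ni^2\|uu'\|_{(n)}\le\|u\|_{(i)}\|u'\|_{(n-i)} .$$

Let $v^{[n]},w^{[n]}$ be the $n$-th time derivatives at $t=0$, computed formally from (1.1), and let
$$x_n=\max_{i\le n}A^{-i}\big(\|v^{[i]}\|_{(i)}+\|w^{[i]}\|_{(i)}\big).$$
By Leibniz's rule and $\sum_i\binom ni^{-1}\le3$, we have $x_{n+1}\le(1+C(n+1)^{-2})x_n$ as long as $x_n\le1$. For small $\epsilon$ it follows that $x_n\le C\epsilon$ for all $n$. Since $(j+1)_n\le2^{j+n}n!$,
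$$|w^{[n]}_{jm}|\le C\epsilon\,(2/\varrho)^{j+m}(4A)^n(n!)^2 .$$

Apply Borel's theorem to each coefficient, respecting the symmetry $w_{mj}=\overline{w_{jm}}$. This gives a real series $w^\sharp$, supported in $[-1,1]$, with $\partial_t^nw^\sharp(0)=w^{[n]}$. Define
$$v^\sharp=\gamma^{-1}(\partial_t+\delta)w^\sharp,\qquad k^\sharp=\partial_tv^\sharp-\Delta v^\sharp+av^\sharp+\rho w^\sharp-N(v^\sharp).$$
Then (1) and (2) hold, and $k^\sharp$ vanishes to infinite order at $t=0$. After absorbing polynomial factors in $j,m,n$, each of the three series $u$ in (3) satisfies
$$|\partial_t^nu_{jm}|\le C\epsilon\,(3/\varrho)^{j+m}(5C_1A)^n(n!)^2 .$$

Choose $C_0$ so that $\varrho\ge6$ and $\varrho^2\ge320\,C_1$. The second condition means $5C_1A\le\lambda_0/2$. Taking Fourier transforms and summing the series that defines $W_{00}$, we get
$$(1+\xi^2)W_{00}(\xi)|\mathcal Fu_{jm}(\xi)|\le C\epsilon\,2^{-j-m}.$$
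Hence $\|u\|_0\le C\epsilon$, and (3) follows because the support is compact. ∎

We can now prove the main result.

**Theorem 4.8.** *There is an absolute constant $C_0$ with the following property. Let $a\in(0,1)$ and $\rho,\gamma,\delta>0$, and let $\Omega\subset\mathbb R^2$ be a smooth bounded domain with $\overline\Omega\subset\{|x|<R\}$. For every $\eta_0>0$ there are $T>0$ and $\epsilon_0>0$ such that, whenever $v_0,w_0,v_1,w_1\in\mathcal A_{C_0R}$ have norm at most $\epsilon_0$, there is a control $q\in C^\infty([0,T]\times\partial\Omega)$ for which the solution of (1.1) is smooth on $[0,T]\times\overline\Omega$ and satisfies*
$$(v,w)(T)=(v_1,w_1)\ \text{ in }\Omega,\qquad|v|+|w|\le\eta_0\ \text{ in }[0,T]\times\Omega .$$

*Proof.* Apply Proposition 4.6 with $4\eta(1+\gamma/\delta)=\eta_0$. Choose $t_0<t_1$ so that all the $h[Y]$ are supported in $(t_0+1,t_1-1)$.

Let $(v^0,k^0)$ be given by Lemma 4.7 for $(v_0,w_0)$, translated so that time $0$ becomes $t_0$. Let $(v^1,k^1)$ be given in the same way for $(v_1,w_1)$ at time $t_1$. Put
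$$h'=Hv^0+Hv^1,\qquad k=\mathbf 1_{t<t_0}k^0+\mathbf 1_{t>t_1}k^1 .$$
These series are supported in $[t_0-1,t_1+1]$ and have norm $O(\epsilon_0)$, and $\widehat{h'}(0)=0$.

For small $\epsilon_0$, Proposition 4.6 and the implicit function theorem give $Y$ near $Y_0$ such that $h=h[Y]+h'$ satisfies
$$(h,k)\in\mathcal U,\qquad\hat h(0)=0,\qquad\Phi(h,k)=\Lambda(h).$$
Let $(v,w)$ be the corresponding solution of (2.1). For small $\epsilon_0$ we have $|v|\le4\eta$ on $\mathbb R\times\Omega$, and hence $|v|+|w|\le\eta_0$ there.

For $t\le t_0$, the data $(h,k)$ coincide with $(Hv^0,k^0)$. Thus $(v,w)=(v^0,\mathcal Mv^0)$ for $t\le t_0$, and $(v,w)(t_0)=(v_0,w_0)$.

For $t\ge t_1$, both $(v,w)$ and $(v^1,\mathcal Mv^1)$ satisfy
$$v=h+S(\partial_tv+av+\rho w-N(v)-k),\qquad\partial_tw=\gamma v-\delta w .$$
Both pairs vanish for $t\ge t_1+1$, the first by Lemma 4.1. We argue by induction on the level, solving the ODE backward in time, and conclude that they coincide for $t\ge t_1$. Thus $(v,w)(t_1)=(v_1,w_1)$.

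On $[t_0,t_1]$ we have $k=0$, so $(v,w)$ is a smooth solution of the FitzHugh–Nagumo equations in $\{|x|<R\}$. Translate $t_0$ to $0$, and take $T=t_1-t_0$ and $q=v|_{\partial\Omega}$. ∎

**Remark 4.9.** The control cannot in general be confined to part of the boundary with $v=0$ on the rest, because $w=e^{-\delta t}w_0$ at every grounded point.

## 5. Obstructions

Call a classical solution on $[0,\infty)\times\overline\Omega$ *fast* if
$$\|v(t)\|_\infty+\|w(t)\|_\infty\le Ce^{-\omega t}\qquad\text{for some }\omega>\delta.$$
A solution that reaches rest and is then continued by zero is fast. For any fast solution,
$$w(t)=-\gamma\int_t^\infty e^{\delta(s-t)}v(s)\,ds. \tag{5.1}$$
Near $\sigma=0$, expand
$$\int_0^\infty e^{(\delta-\sigma)t}v\,dt=\sum_nu_n\sigma^n,\qquad\int_0^\infty e^{(\delta-\sigma)t}N(v)\,dt=\sum_ng_n\sigma^n .$$
Then $\|u_n\|_\infty\le C^{n+1}$ and $u_0=-w_0/\gamma$. With $u_{-1}=-v_0$, the equations give, in the sense of distributions,
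$$\Delta u_n=u_{n-1}+(a-\delta)u_n+\kappa u_{n+1}-g_n\qquad(n\ge0). \tag{5.2}$$

### 5.1. The nonlinearity is necessary

**Proposition 5.1.** *Replace $N$ by $0$ in (1.1). For any $\epsilon\ne0$, no control produces a fast solution from $(v_0,w_0)=(0,\epsilon e^{x_1^2})$.*

*Proof.* Here $g_n=0$ and $u_{-1}=0$. Iterating (5.2) gives $\|\Delta^nw_0\|_\infty\le C^{n+1}$. This is impossible, since $\Delta^ne^{x_1^2}\ge(2n)!/n!$ everywhere. ∎

### 5.2. Analyticity is necessary

**Proposition 5.2.** *If (1.1) has a fast solution and $v_0$ is real analytic in $\Omega$, then $w_0$ is real analytic in $\Omega$.*

*Proof.* Consider concentric balls $B_\varrho\subset B_{\varrho_0}\Subset\Omega$ with $\varrho_0\le1$, and set $|u|_\varrho=\sup_{t>0,\,x\in B_\varrho}e^{\omega t}|u|$. The interior gradient estimate for the heat equation gives, for $\varrho+s\le\varrho_0$,
$$|\nabla u|_\varrho\le C\big(s^{-1}|u|_{\varrho+s}+s\,|(\partial_t-\Delta)u|_{\varrho+s}+\|\nabla u(0)\|_{L^\infty(B_{\varrho+s})}\big). \tag{5.3}$$
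By (5.1), $|\partial_x^\beta w|_\varrho\le C|\partial_x^\beta v|_\varrho$. Define
$$M_n=\max_{|\beta|=n}\ \sup_{\varrho<\varrho_0}(\varrho_0-\varrho)^n|\partial_x^\beta v|_\varrho .$$
Apply (5.3) to $\partial_x^\beta v$ with $s=(\varrho_0-\varrho)/(n+2)$. Inductively, each $M_n$ is finite, and
$$M_{n+1}\le C\Big((n+1)M_n+\sum_{i+j=n}\frac{n!}{i!\,j!}M_iM_j+\sum_{i+j+l=n}\frac{n!}{i!\,j!\,l!}M_iM_jM_l+C^nn!\Big).$$
Since $\sum_ic_ic_{n-i}\le Cc_n$, a further induction gives $M_n\le(1+M_0)A^nn!\,c_n$ for $A$ large enough. By (5.1), $w_0$ is analytic in $B_{\varrho_0}$. ∎

### 5.3. The interval with a grounded end

In the configuration of [HMT24], the barrier persists for the nonlinear system.

**Proposition 5.3.** *Consider (1.1) on $\Omega=(0,1)$, with $v(t,0)=0$ and $v(t,1)=q(t)$. Let $v_0,w_0$ be restrictions of smooth odd functions, with $v_0'(0)\ne0$. Then no control produces a fast solution. In particular, this applies to every nonzero multiple of $(\sin\pi x,\sin2\pi x)$.*

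*Proof.* Suppose that the solution is fast. The odd extension of $v$ solves a heat equation with smooth initial datum and a source of size $O(e^{-\omega t})$. Hence $\partial_xv$ is continuous on $[0,\infty)\times[0,\frac12]$, and by (5.3) we have $|v(t,x)|\le Cxe^{-\omega t}$ there.

The right-hand side of (5.2) is continuous and vanishes at $x=0$. Thus $u_1$ is $C^2$ near $0$, with $u_1(0)=u_1''(0)=0$. The functions $u_0$ and $u_{-1}$ are smooth and odd. So (5.2) with $n=0$ gives
$$g_0(x)=cx+o(x^2)$$
for some constant $c$. On the other hand, by dominated convergence,
$$\lim_{x\to0}\frac{g_0(x)}{x^2}=b\int_0^\infty e^{\delta t}\,\partial_xv(t,0)^2\,dt .$$
This limit is finite, and it is positive because $v_0'(0)\ne0$. The two statements are incompatible. ∎

We do not know whether Theorem 4.8 holds in dimension three, on an interval controlled at both ends, in small time, or with piecewise constant controls.
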